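# A Short Proof of a Distributionally Robust Lyapunov Certificate for Learned Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the main guarantee of Long, Cortés, and Atanasov for neural controllers and Lyapunov functions trained against a Wasserstein ambiguity set. The system is Lipschitz on a compact domain and affine in a constant, bounded, unknown parameter. We assume that the training inequality holds at every state of a sufficiently fine cover of the domain minus a ball around the equilibrium. Then, with probability at least $1-\epsilon$ under each distribution in the ambiguity set, the Lyapunov function decreases throughout that region. On the same event, every trajectory that stays in the domain reaches the ball and then remains in the smallest sublevel set containing it. The proof consists of Markov's inequality and a nearest-sample estimate, and uses neither conditional value-at-risk nor duality. It needs no relation between $\epsilon$ and the sample size, and it covers the pointwise loss whose analysis was left open. The original statement is false if read literally. We state the corrections and show by examples that they are needed.

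**Index Terms.** Lyapunov methods, learned controllers, Wasserstein distance, chance constraints.

## I. Introduction

A learned controller is trained at finitely many states and on finitely many models, but it is deployed at other states and on other models. A stability certificate must close both gaps. Lipschitz continuity closes the first [2]. Distributionally robust optimization addresses the second by considering all parameter distributions within Wasserstein distance $r$ of the data [3].

Long, Cortés, and Atanasov [1] combined these ideas. Their main result, [1, Proposition VI.5], derives a distributionally robust Lyapunov certificate from a vanishing training loss. Its proof has four stages:

1. Relax the chance constraint to a conditional value-at-risk (CVaR) constraint in the variational form of [4].
2. Bound the worst-case CVaR by duality results from [3], [5].
3. Solve a piecewise-linear minimization.
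4. Extend each term of the resulting inequality from the training states to the domain.

We instead name a set of good parameters in advance, namely those within distance $r/\epsilon$ of a sample. Markov's inequality gives this set probability at least $1-\epsilon$. For each parameter in it, the loss already enforces the ordinary Lyapunov inequality at the training states, and one Lipschitz estimate finishes the argument. The **contributions** are as follows.

- We prove the guarantee for Lipschitz dynamics, zero loss, and a sufficiently fine training set (Theorem VI.2). The hypotheses are weaker than those used in the proof in [1], and the decrease bound is at least as strong.
- The same proof applies to the pointwise loss of [1, Remark VI.7].
- We derive the sample-based condition of [1, Proposition V.6] in three lines (Proposition V.2).

We do not prove [1, Proposition VI.5] word for word, because that wording is false. Its loss and its fineness condition differ from those used in its proof, and its conclusion overstates the decrease margin and the behavior of trajectories. Remark VI.3 lists the differences, and Section VII gives a counterexample for each.

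## II. Related Work

**Learned Lyapunov Functions.** Chang *et al.* [6] train a controller and a certificate together and verify decrease outside a small ball. Gaby *et al.* [2] extend a sampled decrease inequality to a region by a cover and a Lipschitz bound. Our step in the state variable is their argument. The precursor [7] of [1] treats uncertain systems and obtains a probability bound for each state separately. Our trajectory estimate is the classical ultimate-boundedness argument [12].

**Wasserstein Chance Constraints.** Xie [8, Theorem 4] shows, for finitely many affine constraints, that adding a penalty proportional to $r/\epsilon$ to every sampled constraint implies the robust chance constraint. This is the closest earlier result to our step in the parameter variable, and it is obtained through strong duality. Chen *et al.* [9] characterize such constraints exactly, using worst-case distributions.

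Applying Markov's inequality to a coupling is also an old idea. It underlies the comparison of the Prokhorov and Wasserstein metrics [10] and the distribution-shift bounds of scenario optimization described by Calafiore [11, Section 1]. We therefore claim no novelty for Lemma V.1. Our contribution is to apply it to the distance from the samples, before any state is considered, which removes the optimization theory from the proof.

## III. Background

### A. Notation

We write $[N]=\{1,\dots,N\}$ and $(a)_+=\max(a,0)$. Vector norms are Euclidean and matrix norms are spectral. The closed ball of radius $\delta$ about the origin is $\overline B_\delta$. Result numbers from [1] refer to its arXiv text.

### B. Wasserstein Ambiguity Sets

Let $\Xi\subset\mathbb R^k$ be compact, and let $\mathbb P_N$ be the empirical distribution of $\xi_1,\dots,\xi_N\in\Xi$. For $p\ge1$, the Wasserstein distance $d_p(\mathbb P,\mathbb P_N)$ is the infimum of $(\mathbb E\|\xi-\zeta\|^p)^{1/p}$ over all couplings of $\xi\sim\mathbb P$ and $\zeta\sim\mathbb P_N$. We fix $p\geq1$, $r\ge0$, and $\epsilon\in(0,1)$, and set

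$$
\mathcal M=\{\mathbb P\text{ on }\Xi : d_p(\mathbb P,\mathbb P_N)\le r\},\qquad \rho=r/\epsilon .
$$

## IV. Problem Formulation

A controller $\pi$ and a constant unknown parameter $\xi\in\Xi$ determine the closed loop

$$
\dot x=F_\xi(x):=f(x,\pi(x))+W(x,\pi(x))\,\xi. \tag{1}
$$

The maps $f$, $W$, and $\pi$ are locally Lipschitz and vanish at the origin. The domain $\mathcal X\subset\mathbb R^n$ is compact and contains the origin, and $\pi$ maps it into a compact input set $\mathcal U$. We fix $\delta>0$ such that $\mathcal X_\delta=\mathcal X\setminus\overline B_\delta$ is nonempty.

For a continuously differentiable, positive definite function $V$, let

$$
\dot V(x,\xi)=\nabla V(x)^\top F_\xi(x),\qquad w(x)=W(x,\pi(x))^\top\nabla V(x).
$$

Since (1) is affine in $\xi$,

$$
\dot V(x,\xi)-\dot V(x,\xi')=w(x)^\top(\xi-\xi'). \tag{2}
$$

Following [1], we call $V$ a *distributionally robust $\delta$-accurate Lyapunov function*, with margin $\kappa>0$, if

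$$
\inf_{\mathbb P\in\mathcal M}\mathbb P\Big(\sup_{x\in\mathcal X_\delta}\big(\dot V(x,\xi)+\kappa\|x\|\big)\le0\Big)\ge1-\epsilon. \tag{3}
$$

**Problem 1 (Certification from finite data).** Deduce (3), and its consequences for the solutions of (1), from inequalities at finitely many states and at the samples $\xi_j$.

## V. Distributionally Robust Decrease Without Duality

### A. A Tail Bound

**Lemma V.1 (Markov's inequality on the ambiguity set).** *Let $g:\Xi\to[0,\infty)$ be $K$-Lipschitz, and suppose that*

$$
\frac1N\sum_{j=1}^N g(\xi_j)+Kr\le\epsilon t .
$$

*Then $\mathbb P(g\le t)\ge1-\epsilon$ for every $\mathbb P\in\mathcal M$.*

*Proof.* Every coupling of $\xi\sim\mathbb P$ and $\zeta\sim\mathbb P_N$ satisfies

$$
\mathbb E g(\xi)\le\mathbb E g(\zeta)+K\,\mathbb E\|\xi-\zeta\|\le\mathbb E g(\zeta)+K(\mathbb E\|\xi-\zeta\|^p)^{1/p}.
$$

Taking the infimum over couplings gives $0\le\mathbb E_{\mathbb P}\,g\le\epsilon t$. If $t>0$, Markov's inequality gives $\mathbb P(g>t)\le\epsilon$. If $t=0$, then $g=0$ almost surely. ∎

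### B. The Sample-Based Condition

Our main theorem does not need the next result. We include it because it is the other principal result of [1].

**Proposition V.2 (Sample-based sufficient condition).** *For $\gamma>0$ and a nonempty set $S\subseteq\mathcal X$, let*

$$
h(\xi)=\sup_{x\in S}\big(\dot V(x,\xi)+\gamma\|x\|\big),\qquad K=\sup_{x\in S}\|w(x)\|.
$$

*Order the samples so that $h(\xi_1)\ge\dots\ge h(\xi_N)$. If some $j\in[N]$ satisfies*

$$
\rho K+\frac1{N\epsilon}\sum_{i<j}\big(h(\xi_i)-h(\xi_j)\big)+h(\xi_j)\le0, \tag{4}
$$

*then $\mathbb P(h\le0)\ge1-\epsilon$ for every $\mathbb P\in\mathcal M$.*

*Proof.* By (2), the function $g=(h-h(\xi_j))_+$ is $K$-Lipschitz. Inequality (4), multiplied by $\epsilon$, is the hypothesis of Lemma V.1 with $t=-h(\xi_j)$. Finally, $g\le t$ implies $h\le0$. ∎

Taking $S=\mathcal X$ and $j=\lceil N\epsilon\rceil$ gives [1, Proposition V.6]. Taking $j=1$ gives its simplified form, now for every $\epsilon$.

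**Remark V.3 (Excluding the origin).** Since $\nabla V(0)=0$ and $F_\xi(0)=0$, we have $\dot V(x,\xi)=o(\|x\|)$ near the origin. Hence $h>0$ everywhere if $S$ contains a neighborhood of the origin. This is why the main theorem concerns $\mathcal X_\delta$. •

## VI. Guarantee for the Learned Controller and Certificate

We use the constants of [1].

**Assumption 1 (Lipschitz constants and bounds).** On $\mathcal X\times\mathcal U$, the maps $f$ and $W$ are bounded by $B_f$ and $B_W$. They are Lipschitz with constants $L_f$ and $L_W$ for the distance $\|x-x'\|+\|u-u'\|$. On $\mathcal X$, the controller is $L_\pi$-Lipschitz, and $\nabla V$ is $L_{\nabla V}$-Lipschitz and bounded by $B_V$. On $\Xi$, we have $\|\xi\|\le B_\xi$.

We abbreviate

$$
\begin{aligned}
L_0&=L_f(L_\pi+1)B_V+L_{\nabla V}B_f,\\
L_1&=L_W(L_\pi+1)B_V+L_{\nabla V}B_W,\\
L&=L_0+B_\xi L_1 .
\end{aligned}
$$

### A. Networks, Training States, and Losses

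In [1], the certificate and the controller are

$$
V(x)=|\phi(x)-\phi(0)|^2+\hat\alpha\|x\|^2,\qquad \pi(x)=\varphi(x)-\varphi(0),
$$

where $\hat\alpha>0$ and $\phi,\varphi$ are tanh networks. These functions are smooth, so the required constants exist. Our proof uses nothing else about the networks.

**Definition VI.1 (Cover).** For $c>0$, a set $\mathcal D=\{x_1,\dots,x_M\}\subset\mathcal X_\delta$ is a *$c$-cover* if every $x\in\mathcal X_\delta$ satisfies $\|x-x_i\|\le c\|x_i\|$ for some $i$.

This property is the only use that [1] makes of dense sampling. To obtain it, cover the bounded set $\mathcal X_\delta$ by finitely many nonempty, relatively open subsets of diameter at most $c\delta$, say $J$ of them. Any finite subset of $\mathcal X_\delta$ that meets all $J$ is a $c$-cover. If each has sampling probability at least $\beta>0$, then $M$ independent samples form a $c$-cover with probability at least $1-J(1-\beta)^M$. For uniform sampling, such a $\beta$ exists whenever $\mathcal X$ is the closure of its interior.

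For $\gamma>0$, the uniform and pointwise losses are

$$
\ell_{\rm DR}=\Big(\rho\max_i\|w(x_i)\|+\max_{i,j}\big(\dot V(x_i,\xi_j)+\gamma\|x_i\|\big)\Big)_+, \tag{5}
$$

$$
\ell_{\rm pt}=\frac1M\sum_{i=1}^M\Big(\rho\|w(x_i)\|+\max_j\dot V(x_i,\xi_j)+\gamma\|x_i\|\Big)_+ . \tag{6}
$$

If either loss vanishes, then

$$
\dot V(x_i,\xi_j)+\rho\|w(x_i)\|\le-\gamma\|x_i\|\qquad\text{for all }i\in[M],\ j\in[N]. \tag{7}
$$

### B. Main Result

Let $v_\delta$ be the maximum of $V$ on $\mathcal X\cap\overline B_\delta$, and let

$$
G=\{\xi\in\Xi:\ \|\xi-\xi_j\|\le\rho\text{ for some }j\in[N]\}.
$$

**Theorem VI.2 (Distributionally robust certificate).** *Suppose that Assumption 1 holds, $\mathcal D$ is a $c$-cover, one of the losses (5), (6) vanishes, and*

$$
\eta:=\gamma-cL>0. \tag{8}
$$

*Then the following statements hold.*

*(i) $\mathbb P(G)\ge1-\epsilon$ for every $\mathbb P\in\mathcal M$.*

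*(ii) For all $\xi\in G$ and $x\in\mathcal X_\delta$,*

$$
\dot V(x,\xi)\le-\eta\max\Big\{\delta,\frac{\|x\|}{1+c}\Big\}.
$$

*In particular, $V$ satisfies (3) with margin $\kappa=\eta/(1+c)$.*

*(iii) For $\xi\in G$, every solution of (1) that stays in $\mathcal X$ reaches $\overline B_\delta$ by time $V(x(0))/(\eta\delta)$ and satisfies $V(x(t))\le v_\delta$ from then on. A solution with $x(0)\in\mathcal X$ does stay in $\mathcal X$ for all $t\geq0$ if $\max\{V(x(0)),v_\delta\}<\min_{\partial\mathcal X}V$.*

*Proof.* (i) The function $g(\xi)=\min_j\|\xi-\xi_j\|$ is $1$-Lipschitz and vanishes at the samples. Apply Lemma V.1 with $t=\rho$.

(ii) Fix $\xi\in G$. On $\mathcal X$, the field $F_\xi$ is bounded by $B_f+B_\xi B_W$ and has Lipschitz constant $(L_f+B_\xi L_W)(L_\pi+1)$. Its inner product with $\nabla V$ is therefore $L$-Lipschitz. Given $x\in\mathcal X_\delta$, choose $i,j$ with $\|x-x_i\|\le c\|x_i\|$ and $\|\xi-\xi_j\|\le\rho$. By the Lipschitz bound, (2), and (7), in that order,

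$$
\begin{aligned}
\dot V(x,\xi)&\le\dot V(x_i,\xi)+cL\|x_i\|\\
&\le\dot V(x_i,\xi_j)+\rho\|w(x_i)\|+cL\|x_i\|\\
&\le-\eta\|x_i\| .
\end{aligned}
$$

It remains to note that $\|x_i\|>\delta$ and $\|x\|\le(1+c)\|x_i\|$.

(iii) In $\mathcal X_\delta$, the positive function $V$ falls at rate at least $\eta\delta$, which gives the time bound. Every point of $\mathcal X$ with $V>v_\delta$ lies in $\mathcal X_\delta$. Hence, while the solution is in $\mathcal X$,

$$
V(x(t))\le\max\{V(x(s)),v_\delta\}\qquad\text{for }t\ge s.
$$

Taking $s$ to be the time of entry into the ball gives $V(x(t))\le v_\delta$. Taking $s=0$ shows that, under the last hypothesis, the solution never meets $\partial\mathcal X$. It then stays in a compact set and exists for all $t\ge0$. ∎

For the architecture above, $V(x)\le v_\delta$ implies $\|x\|\le\sqrt{v_\delta/\hat\alpha}$. If $\overline B_\delta\subseteq\mathcal X$, then $v_\delta\le L_{\nabla V}\delta^2/2$, so this radius is at most $\delta\sqrt{L_{\nabla V}/(2\hat\alpha)}$. The nominal case treated in [1, Lemma VI.4] is obtained by setting $W=0$.

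**Remark VI.3 (Comparison with the original statement).** Theorem VI.2 drops the requirement $\epsilon\le1/N$ and admits the loss (6). It departs from the wording of [1, Proposition VI.5] in four further ways.

1. *Loss.* The loss displayed in [1] has a sum over $i$ where (5) has the second maximum over $i$. The first line of the proof in [1] uses the inequality at each training state, which is exactly $\ell_{\rm DR}=0$ in the form (5). The summed version is insufficient (Section VII-A(c)).

2. *Fineness.* The proof in [1] uses $\gamma>c(L+\rho L_1)$, which implies (8). The statement in [1] instead has
$$
\gamma>c(L_0+\rho B_\xi L_1). \tag{9}
$$
If $\rho\ge1$, then (9) also implies (8). For every $\rho<1$, it is insufficient (Section VII-A(a)).

3. *Margin.* The definition in [1] uses the same letter $\gamma$ for the certified margin and the training margin. Its proof obtains the decrease rate $(\gamma-cL-c\rho L_1)\delta$, which is at most our $\eta\delta$. The full training margin need not survive (Section VII-A(b)).

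4. *Trajectories.* Stabilization to $\overline B_\delta$ must be understood as in (iii). Solutions can leave the ball again, and solutions that leave $\mathcal X$ need not reach it (Section VII-B). •

**Remark VI.4 (Why the argument is shorter).** The proof in [1] extends the penalized inequality to all states and only then changes the parameter. It must therefore control the variation of $w$, at the cost $c\rho L_1$. We change the parameter at a training state, where $w$ is already controlled by the loss. Moreover, the single event $G$ serves all states at once. This is why the pointwise loss gives a guarantee for whole trajectories without any notion of stochastic stability. •

**Remark VI.5 (The true distribution).** Suppose, as in [1], that $r$ is chosen so that the true distribution $\mathbb P^*$ lies in $\mathcal M$ with probability at least $1-\bar\epsilon$ over the samples. For an independent $\xi\sim\mathbb P^*$, part (i) gives

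$$
\Pr(\xi\in G)=\mathbb E[\mathbb P^*(G)]\ge(1-\epsilon)(1-\bar\epsilon).
$$

On this event, (ii) and (iii) hold for every pair $(V,\pi)$ that satisfies the hypotheses, however it was trained. •

## VII. Examples

These examples justify Remark VI.3 and are not used in the proof. Both use the architecture of [1], with $\pi=0$.

### A. A Scalar System

Let $\mathcal X=[-1,1]$, $V(x)=x^2$, $f=0$, and

$$
W(x)=-\operatorname{sgn}(x)\,(|x|-1+s)_+,\qquad 0<s<1.
$$

Take $\Xi=[0,b]$ with $b>\rho$, and take the single sample $\xi_1=b$. Then

$$
\dot V(x,\xi)=-2\xi|x|(|x|-1+s)_+,\qquad L_0=0,\qquad L_1=2(1+s),\qquad L=bL_1 .
$$

The fineness conditions are strict inequalities, so small positive values of $L_f$, $B_f$, and $L_\pi$ would serve equally well. Every point with $|x|\le1-s$ is an equilibrium for every $\xi$.

In (a) and (b), take $c<1$, $\delta=1-c$, $\mathcal D=\{\pm1\}$, and $\gamma=2s(b-\rho)$. Then $\mathcal D$ is a $c$-cover and $\ell_{\rm DR}=0$.

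**(a) Fineness.** If $s<c$, then $\mathcal X_\delta$ contains equilibria, so both decrease and stabilization fail. However,

$$
\frac{\gamma}{cL}=\frac sc\cdot\frac{1-\rho/b}{1+s}
$$

tends to $1$ as $s/c\to1$, $c\to0$, and $b\to\infty$. Here (9) reads $\gamma>\rho cL$, so it can be satisfied for any given $\rho<1$. This also shows that $cL$ in (8) cannot be replaced by a smaller fixed multiple of $cL$.

**(b) Margin.** Take $s=1/2$, $c=1/10$, $\rho=1$, and $b=20$. Then $\gamma=19$ and $c(L+\rho L_1)=6.3$, so all three fineness conditions hold. At $x=0.95$, however, $\dot V(x,b)=-18|x|>-\gamma|x|$. Thus (3) fails with $\kappa=\gamma$, already for $\mathbb P=\mathbb P_N$.

Both failures persist if $\pm1$ are replaced by any number of sufficiently close points and $\gamma$ is lowered slightly. They therefore occur with positive probability under uniform sampling.

**(c) Summed loss.** Take $s=1/2$ and $\delta=1/4$, and sample $\mathcal D$ uniformly from $\mathcal X_\delta$. Choose $\gamma$ so small that $\dot V(x,b)+\gamma|x|$ has negative mean. Then choose $c$ so small that all three fineness conditions hold. Almost surely, as $M\to\infty$, the sum $\sum_i(\dot V(x_i,b)+\gamma|x_i|)$ tends to $-\infty$, while $\rho\max_i|w(x_i)|\le\rho$. So the summed loss eventually vanishes and $\mathcal D$ is eventually a $c$-cover, although $\mathcal X_\delta$ contains equilibria.

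### B. A Planar System

Write $x=(y,z)$, take $\mathcal X=\overline B_2$ and $W=0$, and set

$$
V(x)=\|x\|^2+\tanh^2(y+z),\qquad q(x)=y^2+4z^2,
$$

$$
f(x)=(4z,-y)-\lambda\,(q(x)-1)_+\,x .
$$

The ellipse $q=1$ is a periodic orbit through $\pm e$, where $e=(1,0)$.

The function $a(x)=\nabla V(x)^\top(4z,-y)$ is negative at $\pm e$, and these are the only points of $\{q\le1\}$ with norm at least $1$. By compactness, there is $\delta\in(1/2,1)$ such that $a<0$ on $\{q\le1,\ \|x\|\ge\delta\}$. Let $S=\{\delta\le\|x\|\le2\}$. The compact set $\{x\in S:a(x)\ge0\}$ lies in $\{q>1\}$, and $\nabla V(x)^\top x\ge2\|x\|^2$. Hence, for large $\lambda$,

$$
\dot V=a-\lambda(q-1)_+\nabla V^\top x<0\qquad\text{on }S.
$$

For small $\gamma$, the loss therefore vanishes on every training set, and any sufficiently fine cover satisfies all the hypotheses. Yet the periodic orbit leaves $\overline B_\delta$ twice in each period.

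Now shrink the domain to $\overline B_R$ with $\delta<R<1$. Multiply $f$ by a nonnegative Lipschitz function that equals $1$ on $\overline B_R$ and vanishes only at $e$. The hypotheses still hold. The solution that starts on the ellipse with $y,z>0$ and $\|x\|=R$ leaves the domain and converges to $e$ without ever reaching $\overline B_\delta$.

## VIII. Conclusions

For Lipschitz systems that are affine in a constant bounded parameter, zero loss on a sufficiently fine cover certifies Lyapunov decrease on $\mathcal X_\delta$ for every parameter within $r/\epsilon$ of a sample. By Markov's inequality, these parameters have probability at least $1-\epsilon$ throughout the ambiguity set. The two facts give the corrected guarantee of [1] and extend it to the pointwise loss. We have not addressed whether training attains zero loss, or the case of time-varying parameters.
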